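\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\dia}{\diamondsuit}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}

\begin{document}
\title{For Large Connected $H$, the Modal Logic of $H$-Free Graphs Is Undecidable Exactly When $H$ Is a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Modal and Hybrid Logics of $H$-Free Graphs}
\institute{}
\maketitle

\begin{abstract}
An undirected graph is $H$-free if it has no induced copy of the finite graph $H$. One pure axiom of hybrid logic expresses this condition, and we study when the resulting logic is decidable. Suppose that $H$ has a connected component with at least $100$ vertices. We prove that the basic modal logic of $H$-free graphs is decidable if and only if $H$ contains a cycle. In particular, forbidding one long induced path or one large induced star gives an undecidable logic, without nominals or a global modality. With nominals, the logic is undecidable for every triangle-free $H$ with such a component, and also for almost every $H$. It is decidable when $H$ is complete or has maximum degree at most one. All these results hold both for arbitrary and for finite $H$-free graphs.
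\end{abstract}

\section{Introduction}

\subsection*{Background}

An undirected graph is a Kripke frame whose relation is irreflexive and symmetric. Hybrid logic can define such frames, because its nominals name single vertices. Takeuti and Sano \cite{TS} proved that the hybrid logic of all graphs is decidable. Nishimura and Takagi \cite{NT} gave a complete and terminating tableau calculus for it. Their work continues that of Bolander and Blackburn \cite{BB} on terminating calculi for pure axioms, that is, axioms without propositional variables.

Graph theory is largely concerned with particular classes of graphs. A basic way to define a class is to forbid one induced subgraph $H$. The graphs without an induced path $P_k$, star $K_{1,k}$ or cycle $C_k$ are familiar examples. Each such class is defined, among graphs, by the pure axiom
\[
 \neg\Big(\bigwedge_{uv\in E(H)} @_{i_u}\dia i_v\ \land \bigwedge_{u\neq v,\ uv\notin E(H)} @_{i_u}(\neg i_v\land\neg\dia i_v)\Big),
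\]
which has a nominal $i_v$ for each vertex $v$ of $H$.

\subsection*{Motivation}

The purpose of the calculus in \cite{NT} is automatic reasoning about graphs. To use it on a class of graphs, one would add the axiom above and try to preserve termination. We ask for which $H$ any decision procedure can exist, and whether the answer depends on the presence of nominals.

\subsection*{Results}

Call $H$ \emph{large} if one of its connected components has at least $100$ vertices. The following statements hold both for all $H$-free graphs and for the finite ones.
\begin{enumerate}
\item For large $H$, the basic modal logic is decidable if and only if $H$ contains a cycle (Theorem~\ref{thmmodal}). This settles all but finitely many connected $H$.
\item The hybrid logic is undecidable for every large triangle-free $H$, and for every $H$ that satisfies a simple condition on its edges (Theorem~\ref{thmhybrid}). It follows that for almost every $H$ the modal logic is decidable and the hybrid logic is not (Corollary~\ref{corrandom}).
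\item The hybrid logic is decidable if $H$ is complete or has maximum degree at most one (Proposition~\ref{prophybrid}). So the bound on a component in the first statement cannot be replaced by a bound on the order of $H$.
\end{enumerate}
In each undecidable case there is no sound, complete and terminating tableau calculus. Moreover, the logic of the finite $H$-free graphs is then not recursively enumerable. We do not classify all small $H$, nor the hybrid logics for all $H$ with a triangle.

The reduction uses an induced path $a,b,c$ in $H$. Suppose that a path $x,y,z$ in an $H$-free graph is surrounded by a copy of the rest of $H$. Then $x$ and $z$ must be adjacent, and finitely many such rules force a grid. The difficulty lies in the converse. All the surrounding copies have to fit into one graph without creating $H$ in an unintended way. Section~\ref{secfree} gives three constructions that achieve this for different shapes of $H$.

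\subsection*{Related Work}

Hemaspaandra \cite{Hem} found a universal first-order class of frames with undecidable global satisfiability. Hemaspaandra and Schnoor \cite{HS}, who were looking for a simplest undecidable modal logic, obtained the same for ordinary satisfiability. Kiero\'nski, Michaliszyn and Otop \cite{KMO} reduced the frame condition to three variables, and finite frames are studied in \cite{MOW}. Universal Horn conditions always give decidable modal logics \cite{MO}. Recently Michaliszyn \cite{Mic} proved that one cannot decide which universal conditions give decidable logics.

These undecidability results use directed frames and conditions designed for the reduction. Here the condition is given in advance, and the reduction must adapt to it. We know of no earlier undecidability result for the modal logic of $P_k$-free or $K_{1,k}$-free graphs. For decidable logics of other graph classes, see \cite{Sha}.

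Several of our ingredients are known. A spy point is a vertex that sees the relevant part of a model. Spy points are due to Blackburn and Seligman \cite{BS}, and \cite{HS} enforces one by a frame condition. Attaching the remainder of $H$ to a small pattern is a common device in hardness proofs for $H$-free edge modification \cite{ASS}. The decidable cases need only unravelling, filtration \cite{BRV} and the bulldozing of loops \cite{Seg,NT}.

\subsection*{Organization of the Paper}

Section~\ref{secprelim} fixes the notation and states the tiling theorem that we use. Section~\ref{secdec} treats the decidable cases. Section~\ref{secundec} gives the reduction and proves the main theorems. Section~\ref{secconcl} lists what remains open.

\section{Preliminaries}\label{secprelim}

\subsection{Kripke Semantics on Graphs}

\begin{definition}[language]
\emph{Hybrid formulas} are given by
\[
 \varphi ::= p\mid i\mid\neg\varphi\mid\varphi\land\varphi\mid\dia\varphi\mid @_i\varphi,
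\]
where $p$ is a propositional variable and $i$ is a nominal. A \emph{modal formula} is one without nominals and without $@$.
\end{definition}

We use the usual abbreviations, including $\square\varphi=\neg\dia\neg\varphi$. We also write $\square^{\le k}\varphi=\bigwedge_{j=0}^{k}\square^j\varphi$ and $\dia^{\le k}\varphi=\neg\square^{\le k}\neg\varphi$.

\begin{definition}
A \emph{graph} is a non-empty set of vertices with an irreflexive and symmetric adjacency relation. A \emph{model} on a graph assigns a set of vertices to each variable and one vertex to each nominal. The formula $\dia\varphi$ is true at $x$ if $\varphi$ is true at a neighbour of $x$. The formula $@_i\varphi$ is true at $x$ if $\varphi$ is true at the vertex named $i$. Atoms and Boolean connectives are read as usual.

The \emph{modal} (\emph{hybrid}) \emph{logic} of a class of graphs is the set of modal (hybrid) formulas that are true at every vertex of every model on a graph of the class.
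\end{definition}

Graphs may be infinite. The letter $H$ always denotes a finite graph, $n$ its number of vertices, and $\Delta$ its maximum degree. A graph is \emph{$H$-free} if none of its induced subgraphs is isomorphic to $H$. We identify a set of vertices with the subgraph that it induces.

\begin{definition}
The graph $H$ has the \emph{modal} (\emph{hybrid}) \emph{inseparability property} if no decidable set of modal (hybrid) formulas contains all formulas satisfiable on a finite $H$-free graph and excludes all formulas satisfiable on no $H$-free graph.
\end{definition}

\begin{lemma}\label{leminsep}
Suppose that $H$ has the inseparability property for one of the two languages. In that language, the logic of all $H$-free graphs is undecidable, and the logic of finite $H$-free graphs is not recursively enumerable.
\end{lemma}
\begin{proof}
The formulas satisfiable on an $H$-free graph form a separating set. So do those satisfiable on a finite one. Hence both sets are undecidable. The second is recursively enumerable, so its complement is not. \qed
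\end{proof}

\subsection{Domino Systems}

\begin{definition}
A \emph{domino system} is a triple $\Dom=(D,\Hor,\Ver)$, where $D$ is finite and $\Hor,\Ver\subseteq D^2$. A \emph{tiling} is a map $\theta:\N^2\to D$ such that
\[
 (\theta(i,j),\theta(i+1,j))\in\Hor,\qquad (\theta(i,j),\theta(i,j+1))\in\Ver
\]
for all $i,j$. It is \emph{periodic}, with period $m\ge1$, if $\theta(i,j)$ depends only on $i$ and $j$ modulo $m$.
\end{definition}

\begin{theorem}[Gurevich and Koryakov \cite{GK}; see also \cite{BGG}]\label{thmGK}
No decidable set of domino systems contains all systems with a periodic tiling and excludes all systems without a tiling.
\end{theorem}

\section{Decidable Cases}\label{secdec}

\begin{proposition}\label{propcycle}
If $H$ contains a cycle, then the $H$-free graphs and the finite $H$-free graphs have the same modal logic as the class of all graphs. This logic is decidable.
\end{proposition}
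\begin{proof}
Let a modal formula $\varphi$ of modal depth $d$ be true at a vertex $w$ of some model. Build a tree of walks, starting with the walk $w$. Consider a walk of length less than $d$ that ends at $x$. For each subformula $\dia\psi$ true at $x$, extend the walk by one neighbour of $x$ that satisfies $\psi$. Join each walk to its extensions, and evaluate variables at last vertices.

Adjacent walks have adjacent last vertices. By induction on subformulas, a walk of length $k$ agrees with its last vertex on all subformulas of depth at most $d-k$. Thus $\varphi$ is satisfiable on a finite tree whose size has a computable bound. Every tree is $H$-free. \qed
\end{proof}

\begin{proposition}\label{prophybrid}
If $H$ is complete or $\Delta\le1$, then the $H$-free graphs and the finite $H$-free graphs have the same hybrid logic. This logic is decidable.
\end{proposition}
\begin{proof}
Let $\varphi$ be satisfied in a model on an $H$-free graph $G$. Let $\Sigma$ consist of the subformulas of $\varphi$ and of $i$ and $\dia i$ for each nominal $i$ occurring in $\varphi$. The \emph{type} of a vertex is the set of members of $\Sigma$ true at it. We consider only types that occur in $G$. A type is \emph{named} if it contains a nominal. Two types, possibly equal, are \emph{adjacent} if they are the types of the ends of an edge. A named type belongs to one vertex only, so it is not adjacent to itself.

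We define a graph $G'$ whose vertices carry types.

Suppose that $\Delta\le1$. Take two vertices for each type adjacent to itself, and one for each other type. Join distinct vertices whose types are adjacent. Consider an induced copy of $H$ in $G'$. Each of its components lifts to a vertex or an edge of $G$ with the same types. Vertices in different components have distinct, non-adjacent types. So the lifts form an induced copy of $H$ in $G$, which is impossible.

Suppose that $H$ is complete. Take one vertex for each named type, and two vertices $(\tau,0),(\tau,1)$ for each other type $\tau$. Join vertices whose types are adjacent, unless both are unnamed and have the same second coordinate. A clique of $G'$ has at most two unnamed vertices, and these lift to a vertex or an edge of $G$. Because of the formulas $\dia i$, the whole clique lifts to $G$. So $G'$ is $H$-free.

In both cases each type occurs in $G'$, and each named type occurs once. The types of the neighbours of a vertex are exactly the types adjacent to its own. Evaluate atoms according to types. By induction, each vertex of $G'$ satisfies exactly those members of $\Sigma$ that belong to its type. Hence $\varphi$ is satisfiable on an $H$-free graph with at most $2^{|\Sigma|+1}$ vertices. \qed
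\end{proof}

\section{Undecidable Cases}\label{secundec}

Throughout this section, $a,b,c$ is an induced path in $H$. Thus $ab$ and $bc$ are edges and $ac$ is not. We put $K=V(H)\setminus\{a,b,c\}$. The path will be chosen in Section~\ref{secfree}.

The reduction has two versions. The \emph{modal version} requires $H$ to be a forest. The \emph{hybrid version} does not.

\subsection{Constructing the Formula}

The \emph{sorts} are the elements of $\Z_{13}$ and one further symbol $*$. The grid position $(i,j)$ will have sort $i+3j$. So horizontal, vertical and diagonal steps add $1$, $3$ and $4$ to the sort. The sort $*$ is reserved for the spy.

\begin{definition}[rules]
A \emph{rule} is one of the following triples of sorts, written $r=(r(a),r(b),r(c))$.
\begin{itemize}
\item The \emph{grid rules} are $(s+1,s,s+4)$ and $(s+3,s,s+4)$ for $s\in\Z_{13}$.
\item The \emph{spy rules} are $(*,s,s+\delta)$ for $s\in\Z_{13}$ and $\delta\in\{1,3,4\}$. They are present only in the modal version, and only if $\Delta\ge3$.
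\end{itemize}
\end{definition}

Fix a domino system $\Dom$, and take a variable $q_d$ for each $d\in D$. Take also an atom $p_s$ for each sort $s$, and an atom $p_{r,v}$ for each rule $r$ and each $v\in K$. We call the atoms $p_s$ and $p_{r,v}$ \emph{labels}. In the hybrid version, $p_*$ and the atoms $p_{r,v}$ with $v\in K$ are nominals. All other labels are variables.

For $u\in\{a,b,c\}$ we write $p_{r,u}$ for $p_{r(u)}$. In this way each rule assigns distinct labels to all vertices of $H$.

\begin{definition}
Let $\chi$ be the conjunction of the following formulas, where $r$ ranges over the rules and $s$ over $\Z_{13}$.
\begin{enumerate}[(1)]
\item $\neg(p\land p')$, for distinct labels $p,p'$.
\item $p_{r,u}\to\square\neg p_{r,v}$, for distinct non-adjacent $u,v\in V(H)$ with $\{u,v\}\ne\{a,c\}$.
\item $p_{r,u}\to\dia p_{r,v}$, for adjacent $u\in V(H)$ and $v\in K$.
\item $p_s\to\dia p_{s+1}\land\dia p_{s+3}\land\dia p_{s+4}\land\bigvee_{d\in D}q_d$.
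\item $p_s\land q_d\to\square\neg(p_{s+1}\land q_e)$, for $(d,e)\in D^2\setminus\Hor$, and\\
      $p_s\land q_d\to\square\neg(p_{s+3}\land q_e)$, for $(d,e)\in D^2\setminus\Ver$.
\item $p_s\to\dia p_*$, in the hybrid version only.
\end{enumerate}
We define
\[
 \varphi_\Dom\ =\ p_*\land\dia p_0\land\bigwedge_{r,\ v\in K}\dia^{\le3}p_{r,v}\ \land\ \square^{\le3n}\chi .
\]
\end{definition}

The formula $\varphi_\Dom$ is computable from $\Dom$. In the modal version it is a modal formula.

\subsection{From Models to Tilings}

In this subsection, $\varphi_\Dom$ is true at a vertex $w$ of a model on an $H$-free graph $G$. Then $\chi$ holds at all vertices within distance $3n$ of $w$.

\begin{lemma}[rule lemma]\label{lemrule}
Let $r$ be a rule. Let $x,y,z$ be vertices within distance $2n$ of $w$ that satisfy $p_{r(a)},p_{r(b)},p_{r(c)}$, respectively. If $y$ is adjacent to $x$ and $z$, then $x$ is adjacent to $z$.
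\end{lemma}
\begin{proof}
We extend $a\mapsto x$, $b\mapsto y$, $c\mapsto z$ to a map $f:V(H)\to V(G)$ that preserves edges. Each $f(v)$ will satisfy $p_{r,v}$ and lie within distance $3n$ of $w$.

In the hybrid version, let $f(v)$ be the vertex named $p_{r,v}$ for $v\in K$. It lies within distance $3$ of $w$. By (3), every edge with an end in $K$ is preserved.

In the modal version $H$ is a forest. So we can order $K$ in such a way that each $v$ has at most one neighbour among $a,b,c$ and the earlier vertices. If $v$ has such a neighbour $u$, choose $f(v)$ adjacent to $f(u)$ by (3). Otherwise choose $f(v)$ by the conjunct $\dia^{\le3}p_{r,v}$. All chosen vertices lie within distance $2n+|K|$ of $w$.

By (1), the map $f$ is injective. By (2), it preserves every non-edge other than $ac$. Since $G$ is $H$-free, $x$ and $z$ are adjacent. \qed
\end{proof}

\begin{lemma}\label{lemsound}
The system $\Dom$ has a tiling.
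\end{lemma}
\begin{proof}
We first choose a set $U$ of vertices within distance $2n$ of $w$. It will contain the neighbours of $w$ and have the following closure property:
\begin{quote}
if $y\in U$ satisfies $p_s$ with $s\in\Z_{13}$, and a neighbour $z$ of $y$ satisfies $p_{s+\delta}$ with $\delta\in\{1,3,4\}$, then $z\in U$.
\end{quote}
In the hybrid version, let $U$ be the set of neighbours of $w$. Closure follows from (6), because $p_*$ names $w$. In the modal version with $\Delta\ge3$, take the same set and apply Lemma~\ref{lemrule} to the spy rules. In the modal version with $\Delta=2$, let $U$ be the component of $w$. Here $H$ is a disjoint union of paths, so it is an induced subgraph of $P_{2n}$. Shortest paths are induced, and hence all of $U$ lies within distance $2n$ of $w$.

Now choose vertices $g(i,j)\in U$ satisfying $p_{i+3j}$. Let $g(0,0)$ be a neighbour of $w$ satisfying $p_0$. Using (4), choose $g(i+1,0)$ adjacent to $g(i,0)$, choose $g(0,j+1)$ adjacent to $g(0,j)$, and choose $g(i+1,j+1)$ adjacent to $g(i,j)$.

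We show by induction on $i+j$ that $g(i,j)$ is adjacent to $g(i+1,j)$ and to $g(i,j+1)$. The first adjacency holds by construction if $j=0$. If $j>0$, the vertex $g(i,j-1)$ is adjacent to $g(i,j)$ by induction, and to $g(i+1,j)$ by construction. Lemma~\ref{lemrule} for a rule $(s+3,s,s+4)$ gives the required edge. The second adjacency follows in the same way from $g(i-1,j)$ and a rule $(s+1,s,s+4)$.

By (4), we can choose $\theta(i,j)\in D$ such that $q_{\theta(i,j)}$ holds at $g(i,j)$. By (5), $\theta$ is a tiling. \qed
\end{proof}

\subsection{From Tilings to Models}

Call two sorts in $\Z_{13}$ \emph{linked} if they differ by $\pm1$, $\pm3$ or $\pm4$.

\begin{definition}[host]
Let $m$ be a positive multiple of $13$. A \emph{host} of period $m$ is a graph with the following vertices:
\begin{itemize}
\item the \emph{points} $(i,j)\in\Z_m^2$, where $(i,j)$ has sort $i+3j\in\Z_{13}$;
\item the \emph{spy}, which is the only vertex of sort $*$;
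\item for each rule $r$, a copy $K_r=\{v_r\mid v\in K\}$ of $K$, called a \emph{handle}.
\end{itemize}
The \emph{zone} $Z_r$ consists of $K_r$ and all vertices of the three sorts of $r$. Each vertex of $Z_r$ has a \emph{role} in $H$. The role of $v_r$ is $v$, and the role of a vertex of sort $r(u)$ is $u$. We require the following.
\begin{enumerate}[i)]
\item Points of linked sorts are adjacent exactly when they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$.
\item Points of distinct unlinked sorts are adjacent. The spy is adjacent to all points.
\item A vertex of $K_r$ is adjacent to a vertex of $Z_r$ exactly when their roles are adjacent in $H$.
\end{enumerate}
The remaining pairs are \emph{free} and may be edges or non-edges. They are the pairs of points of one sort, and the pairs with one vertex in some $K_r$ and the other outside $Z_r$.
\end{definition}

\begin{lemma}\label{lemhost}
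Every host has the following properties.
\begin{enumerate}[(a)]
\item A point of $Z_r$ has exactly one neighbour in each of the other two sorts of $r$, and these neighbours are adjacent. For a grid rule, the edges between its three sorts therefore form disjoint triangles.
\item Every set of pairwise linked sorts is contained in a grid rule.
\end{enumerate}
\end{lemma}
\begin{proof}
The six residues $\pm1,\pm3,\pm4$ are distinct, so a point has exactly one neighbour in each linked sort. The triangles of a grid rule are translates of $\{(0,0),(1,0),(1,1)\}$ or of $\{(0,0),(0,1),(1,1)\}$. For a spy rule, use that the spy is adjacent to all points. This proves (a).

The sorts linked to $0$ induce the cycle $1,4,3,12,9,10$ under linking. Each edge of this cycle forms with $0$ a translate of $\{0,1,4\}$ or $\{0,3,4\}$. Linking is invariant under translation, so (b) follows. \qed
\end{proof}

\begin{lemma}[model existence lemma]\label{lemmodel}
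If $\Dom$ has a tiling of period $m$, where $13$ divides $m$, then $\varphi_\Dom$ is satisfiable on every host of period $m$.
\end{lemma}
\begin{proof}
Let $p_s$ hold at the vertices of sort $s$, and let $p_{r,v}$ hold at $v_r$ for $v\in K$. Let $q_d$ hold at the points tiled by $d$. Each label that is a nominal then holds at exactly one vertex. Formula (1) is clear. Formulas (2) and (3) follow from iii), formulas (4) and (5) from i), and (6) from ii). So $\chi$ holds everywhere.

It remains to consider the conjuncts $\dia^{\le3}p_{r,v}$, and for these we make a convention. \emph{From now on, the definition of a host includes the requirement that every vertex lies within distance $3$ of the spy.} The lemma is to be read with this requirement, and we check it for each host used below. With it, $\varphi_\Dom$ is true at the spy. \qed
\end{proof}

\subsection{Excluding $H$}\label{secfree}

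We now choose $a,b,c$ and the free pairs so that the host is $H$-free. The choice of $a,b,c$ depends only on $H$, and the arguments work for every period.

\begin{definition}
In the \emph{full host}, all free pairs are edges.
\end{definition}

Every handle vertex is then adjacent to a point, so all vertices lie within distance $2$ of the spy.

\begin{definition}
The graph $H$ satisfies the \emph{edge condition} if it has an edge and, for every edge $uv$, at least $13$ other vertices are adjacent to exactly one of $u,v$, and at least $4$ are adjacent to neither.
\end{definition}

Such a graph contains an induced path on three vertices, and it has $n\ge19$.

\begin{lemma}\label{lemedge}
If $H$ satisfies the edge condition, then in the hybrid version the full host is $H$-free, for any choice of $a,b,c$.
\end{lemma}
\begin{proof}
Suppose that $X$ is an induced copy of $H$. Two points of one sort are adjacent. A third vertex can distinguish them only through an edge described in i), so at most $12$ vertices do so. Hence $X$ has at most one vertex of each sort. Since $n>14$, it contains a vertex $x$ of some handle $K_r$.

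Suppose that $y\in X\setminus Z_r$. Then $xy$ is an edge. A vertex adjacent to neither $x$ nor $y$ lies in $Z_r\setminus K_r$, and $X$ has at most three such vertices. This contradicts the edge condition, so $X\subseteq Z_r$.

As $|X|=n$, the set $X$ consists of $K_r$ and one point of each sort of $r$. By Lemma~\ref{lemhost}(a), these points span zero, one or three edges, whereas $a,b,c$ span two. All other pairs agree with their roles. Thus $X$ and $H$ have different numbers of edges. \qed
\end{proof}

For triangle-free graphs we count vertices of maximum degree. \emph{In Lemmas~\ref{lemdegree} to~\ref{lemcolour}, $H$ is triangle-free, $n\ge100$ and $\Delta\ge3$.} We choose $b$ of degree $\Delta$, and two neighbours $a,c$ of $b$. If $H$ is a forest, we choose $a$ among the neighbours of $b$ so that its component in $H-b$ is as small as possible.

\begin{lemma}[degree lemma]\label{lemdegree}
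Consider a host in which each sort is a clique, and let $Y\subseteq Z_r$ be triangle-free. The vertices of $Y$, other than the spy, that have at least $\Delta$ neighbours in $Y$ are fewer than the vertices of degree $\Delta$ in $H$.
\end{lemma}
\begin{proof}
All neighbours are counted in $Y$. A vertex $v_r$ has at most one neighbour of each sort, since two would give a triangle. Its neighbours therefore have distinct roles, and there are at most $\deg_H(v)$ of them.

A point $x$ has at most one neighbour of its own sort. By Lemma~\ref{lemhost}(a), it has at most one neighbour in the other two sorts together. Suppose that $x$ has at least $\Delta\ge3$ neighbours. Then one of them lies in $K_r$. This neighbour is adjacent to the whole sort of $x$, so $x$ is the only vertex of its sort in $Y$. According as the role of $x$ is $a$, $b$ or $c$, it follows that $x$ has at most $\deg_H(a)$, $\Delta-1$ or $\deg_H(c)$ neighbours.

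So the vertices being counted have distinct roles. These roles have degree $\Delta$, and none of them is $b$. \qed
\end{proof}

Call $H$ \emph{almost complete bipartite} if there are disjoint non-empty sets $S,T\subseteq V(H)$ with $|S|+|T|\ge n-6$ such that every vertex of $S$ is adjacent to every vertex of $T$.

\begin{lemma}\label{lemfull}
If $H$ is not almost complete bipartite, then the full host is $H$-free.
\end{lemma}
\begin{proof}
Suppose that $X$ is an induced copy of $H$. It has at most two vertices of each sort, so it meets some handle $K_r$. Every vertex of $X\cap K_r$ is adjacent to every vertex of $X\setminus Z_r$. These two sets cover all but at most six vertices of $X$. By the hypothesis the second set is empty, so $X\subseteq Z_r$.

By Lemma~\ref{lemdegree}, $X$ contains the spy. Hence $r$ is a spy rule and $H$ is a forest. The spy is adjacent to all points, so $X$ has no two adjacent points. As $|X|=n$, the set $X$ consists of $K_r$, the spy, and two non-adjacent points with roles $b$ and $c$. Thus $X$ is isomorphic to the forest $H'$ obtained from $H$ by replacing the edge $bc$ with $ac$.

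Compare, in $H$ and $H'$, the sum of the distances over all pairs of vertices in a common component. Let $A$ and $C$ be the components of $a$ and $c$ in $H-b$, and let $B$ be the rest of the component of $b$ in $H$. In passing to $H'$, the distances from $C$ to $A$ fall by one and those from $C$ to $B$ rise by one. No other distance changes. The set $B$ contains $b$ and the component in $H-b$ of a third neighbour of $b$. So $|B|>|A|$ by the choice of $a$. The sum strictly increases, and $H'$ is not isomorphic to $H$. \qed
\end{proof}

\begin{example}
The hypothesis is needed. Let $H$ be a star. Then $K_r$ and two non-adjacent points with roles $a$ and $c$ form an independent set of size $\Delta$. In the full host, a vertex of a handle whose rule shares no sort with $r$ is adjacent to all of them.
\end{example}

So let $H$ be almost complete bipartite, with $t=|T|\ge|S|$. The sets $S$ and $T$ are independent, and $\Delta\ge t\ge47$. Colour $K$ with the colours $0,1,2$ so that each colour occurs at most $\lceil t/3\rceil$ times in $S$ and at most $\lceil t/3\rceil$ times in $T$. All three colours occur in $T\cap K$. Give $v_r$ the colour of $v$.

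\begin{definition}
In the \emph{coloured host}, the free pairs are decided as follows.
\begin{itemize}
\item Points of the same sort are adjacent.
\item For $r\ne r'$, the vertices $u_r$ and $v_{r'}$ are adjacent exactly when $u=v$ or their colours differ.
\item The vertex $v_r$ is adjacent to a point or the spy outside $Z_r$ exactly when it has colour $0$.
\end{itemize}
\end{definition}

Vertices of colour $0$ are adjacent to points. Every other handle vertex is adjacent to a vertex of colour $0$. So all vertices lie within distance $3$ of the spy.

\begin{lemma}\label{lemcolour}
If $H$ is almost complete bipartite, then the coloured host is $H$-free.
\end{lemma}
\begin{proof}
Let $I$ be an independent set of the host with $|I|\ge t$. We claim that there is a rule $r$ such that
\begin{equation}
 |I\cap K_r|\ge t-3,\quad\text{and $Z_r$ contains $I$ and all common neighbours of $I$.}\tag{$\dagger$}
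\end{equation}
By ii) and Lemma~\ref{lemhost}(b), at most three vertices of $I$ lie outside the handles. The others are copies of distinct vertices of $K$. A colour class of $K$ has at most $2\lceil t/3\rceil+6<t-3$ elements, so two colours occur in $I$. Non-adjacent vertices of different colours lie in the same handle. Hence all handle vertices of $I$ lie in one handle $K_r$.

Their roles form an independent set of $H$, which cannot meet both $S$ and $T$. So at least $t-9$ of the roles lie in one of these two sets. Each colour therefore occurs in $I\cap K_r$ at least $t-9-2\lceil t/3\rceil\ge2$ times.

A point or spy outside $Z_r$ is adjacent to the vertices of colour $0$ in $I$, and not to those of colour $1$. It is thus neither a member nor a common neighbour of $I$. A vertex of another handle is adjacent to at most one vertex of its own colour in $K_r$, so it is not a common neighbour either. This proves $(\dagger)$.

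Now suppose that $X$ is an induced copy of $H$. Apply $(\dagger)$ to the image of $T$. We obtain a zone $Z_r$ that contains the images of $S$ and $T$, so $|X\setminus Z_r|\le6$.

Let $x$ have degree $\Delta$ in $X$. Its neighbourhood in $X$ is independent, so $(\dagger)$ applies to it with some rule $r'$. Since $t-3>6$, we have $r'=r$. Hence $x$ belongs to $Y=X\cap Z_r$ and has $\Delta$ neighbours there. This holds for all such $x$, so by Lemma~\ref{lemdegree} one of them is the spy.

Then $r$ is a spy rule and $H$ is a forest. It follows that $|S|=1$ and $\Delta\ge n-7$. As $a$ and $b$ have no common neighbour, $\deg_H(a)\le7$. In $Y$, the spy has at most six neighbours in $K_r$ and at most one in each of the other two sorts of $r$. This contradicts $\Delta\ge47$. \qed
\end{proof}

Paths and cycles remain.

\begin{example}
If $H$ is a path, the sorts cannot be cliques. Take non-adjacent points $x,z$ with roles $a,c$ in a zone, and let $y,y'$ be their neighbours with role $b$. If $y$ and $y'$ are adjacent, then $x,y,y',z$ and the handle form an induced path on $n+1$ vertices.
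\end{example}

\begin{definition}
In the \emph{stable host}, points of the same sort are non-adjacent, and all other free pairs are edges.
\end{definition}

As in the full host, all vertices lie within distance $2$ of the spy.

Let $H$ be large and triangle-free with $\Delta=2$. Let $H_0$ be a largest component of $H$. It is a path or a cycle on $\ell\ge100$ vertices. Choose $a,b,c$ in $H_0$. If $H_0$ is a path, choose them so that both components of $H_0-\{a,b,c\}$ have at least seven vertices.

\begin{lemma}\label{lemstable}
If $H$ is large and triangle-free with $\Delta=2$, then the stable host is $H$-free.
\end{lemma}
\begin{proof}
Suppose that $X$ is an induced copy of $H$, and let $X_0$ be the image of $H_0$. There are no spy rules, so the spy is adjacent to all other vertices and is not in $X$.

We first show that $X$ has at least three vertices in some handle. Suppose not. As $X$ is triangle-free, it meets at most two handles, and so it has at most four handle vertices. Call a sort \emph{heavy} if it has at least three vertices in $X_0$. Since $\Delta=2$, the heavy sorts are pairwise linked. By Lemma~\ref{lemhost}, the vertices of $X_0$ of heavy sorts induce components with at most two vertices. There are at most $4+2\cdot13=30$ other vertices in $X_0$, and deleting them leaves at most $31$ components. Thus $\ell\le30+2\cdot31<100$, a contradiction.

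So $|X\cap K_r|\ge3$ for some $r$. A vertex outside $Z_r$ is adjacent to all of $K_r$, and hence $X\subseteq Z_r$. Let $Z$ be the set of vertices of $Z_r$ whose roles lie in $H_0$. The graph $Z_r$ is the disjoint union of $Z$ and copies of the other components of $H$. These components have at most $\ell$ vertices each, and they include one copy of $H_0$ fewer than $H$ does. Therefore $Z$ contains an induced copy $Y$ of $H_0$.

The points of $Y$ induce components with at most two vertices, which we call \emph{pieces}. Only two handle vertices of $Z$ have neighbours among the points of $Z$. These are the vertices $a'$ and $c'$ whose roles are adjacent to $a$ and $c$, respectively. Since $Y$ is connected, each piece is joined in $Y$ to $a'$ or $c'$. So there are at most four pieces and at most eight points. Hence $Y$ omits at most five of the $\ell-3$ handle vertices of $Z$.

If $H_0$ is a cycle, these handle vertices form a path from $a'$ to $c'$ whose inner vertices have degree two in $Z$. The cycle $Y$ contains an inner vertex, and therefore the whole path. If $H_0$ is a path, they form two paths, attached to the rest of $Z$ only at their ends $a'$ and $c'$. The connected graph $Y$ contains at least two vertices of each.

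In both cases, $Y$ contains $a'$ and $c'$, a handle neighbour of each, and a piece adjacent to both. The vertices $a'$ and $c'$ can have no further neighbours in $Y$, so there is no other piece. Thus $|Y|\le(\ell-3)+2<\ell$, a contradiction. \qed
\end{proof}

\subsection{The Main Theorems}

\begin{lemma}\label{lemreduce}
Fix a version of the reduction and a path $a,b,c$. If there is an $H$-free host of period $m$ for every positive multiple $m$ of $13$, then $H$ has the inseparability property for the language of that version.
\end{lemma}
\begin{proof}
If $\Dom$ has a periodic tiling, we may take its period to be a multiple of $13$. By Lemma~\ref{lemmodel}, $\varphi_\Dom$ is then satisfiable on a finite $H$-free graph. If $\Dom$ has no tiling, then by Lemma~\ref{lemsound}, $\varphi_\Dom$ is satisfiable on no $H$-free graph. The preimage of a decidable separating set under $\Dom\mapsto\varphi_\Dom$ would contradict Theorem~\ref{thmGK}. \qed
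\end{proof}

\begin{theorem}[dichotomy]\label{thmmodal}
Let $H$ have a connected component with at least $100$ vertices. The following are equivalent.
\begin{enumerate}[(a)]
\item The modal logic of all $H$-free graphs is decidable.
\item The modal logic of finite $H$-free graphs is decidable.
\item The modal logic of finite $H$-free graphs is recursively enumerable.
\item These two logics coincide.
\item $H$ contains a cycle.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{propcycle} shows that (e) implies the other statements.

Suppose that $H$ is a forest, and use the modal version. We obtain $H$-free hosts from Lemma~\ref{lemstable} if $\Delta=2$, and from Lemma~\ref{lemfull} or~\ref{lemcolour} if $\Delta\ge3$. By Lemmas~\ref{lemreduce} and~\ref{leminsep}, statements (a), (b) and (c) fail. The $H$-free graphs are defined by a first-order sentence, so their modal logic is recursively enumerable by the standard translation \cite{BRV}. Hence (d) fails as well. \qed
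\end{proof}

\begin{theorem}\label{thmhybrid}
Suppose that $H$ is triangle-free and has a component with at least $100$ vertices, or that $H$ satisfies the edge condition. Then the hybrid logic of all $H$-free graphs is undecidable, and the hybrid logic of finite $H$-free graphs is not recursively enumerable.
\end{theorem}
\begin{proof}
Use the hybrid version. In the first case, Lemmas~\ref{lemfull}, \ref{lemcolour} and~\ref{lemstable} provide $H$-free hosts. In the second case, Lemma~\ref{lemedge} does. Apply Lemmas~\ref{lemreduce} and~\ref{leminsep}. \qed
\end{proof}

The reduction does not use $@$, so nominals alone account for the difference between the two theorems. For example, if $H$ is $C_k$ with $k\ge100$ or $K_{k,k}$ with $k\ge50$, the modal logic is decidable and the hybrid logic is not. This is also the typical situation.

\begin{corollary}\label{corrandom}
Let $H$ be chosen uniformly among the graphs on $\{1,\dots,n\}$. With probability tending to $1$ as $n\to\infty$, the modal logic of $H$-free graphs is decidable and their hybrid logic is undecidable. The same holds for finite $H$-free graphs.
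\end{corollary}
\begin{proof}
Fix two vertices. Independently, each other vertex is adjacent to exactly one of them with probability $1/2$, and to neither with probability $1/4$. The probability that one of these outcomes occurs at most $12$ times is at most $2n^{12}(3/4)^{n-14}$. This bound still tends to $0$ after summing over all pairs. Also, $H$ contains a triangle with probability at least $1-(7/8)^{\lfloor n/3\rfloor}$. So with probability tending to $1$, the graph $H$ has a cycle and satisfies the edge condition. Apply Proposition~\ref{propcycle} and Theorem~\ref{thmhybrid}. \qed
\end{proof}

\section{Conclusion and Future Work}\label{secconcl}

For connected $H$ with at least $100$ vertices, the modal logic of $H$-free graphs is undecidable exactly when $H$ is a tree. The hybrid logic is undecidable for almost every $H$. Thus a complete and terminating calculus for all graphs, such as that of \cite{NT}, can be extended to $H$-free graphs only for exceptional $H$.

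Two problems remain. The first concerns small graphs. We have not optimized the constant $100$, and our constructions do not decide the cases of the claw or of $P_5$. They also leave open infinitely many disjoint unions of short paths.

The second is to complete the classification for hybrid logic. Among connected graphs with at least $100$ vertices, the open cases are the non-complete graphs that contain a triangle and fail the edge condition. We conjecture, but have not proved, that for sufficiently large connected $H$ the hybrid logic is decidable only when $H$ is complete.

\end{document}
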